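# On Existence of Local $\mathcal H$-Matrix Expansions of Stable Planar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block $\mathcal H$-matrix conditions give block-diagonal solutions to Lyapunov inequalities, but they are only sufficient for stability. We prove a converse in which the blocks may overlap. Suppose that the drift matrix has norm at most one and distance to instability at least $1/\kappa$, where $\kappa\ge2$, that the subsystems have order at most $k$, and that the interconnection graph is planar. Then the network is the restriction of a block $\mathcal H$-matrix system in which each block involves only nodes within distance $O(\kappa\log(k\kappa))$ of one node. This radius depends neither on the number of nodes nor on their degrees, and its order is optimal for every fixed $k\ge2$. The expansion is explicit, and its Lyapunov function is found by linear programming. The converse extends to graphs that exclude a fixed minor, but fails on general graphs of degree four. For subsystems of unrestricted order on a family of bounded-degree graphs, it holds exactly when the family has subexponential growth.

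## I. Introduction

Stability of a positive system can be verified by a linear programme (LP), which also provides a diagonal Lyapunov function [1]. Diagonal solutions to Lyapunov inequalities exist for stable $\mathcal H$ matrices as well [2]. Sootla and Anderson [3] constructed these solutions explicitly, interpreted the $\mathcal H$-matrix property as a small gain condition, and obtained block-diagonal solutions for two blocks. Sootla, Zheng and Papachristodoulou [4], [5] treated any number of blocks. These tests scale well because they replace each coupling by its norm. For the same reason, they reject many stable networks.

A classical remedy is to let the blocks overlap. The system is embedded in a larger one, called an *expansion*, and the test is applied there. Ikeda and Šiljak [6] and Ohta and Šiljak [7] showed that this can succeed when disjoint blocks fail. The remedy is useful for large networks only if the overlaps remain local. We ask whether they can always be kept local.

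The known converse results leave this open. Every Hurwitz matrix has a diagonally dominant expansion [8], but its coordinates may involve the whole state. In discrete time, small gain conditions over several steps are necessary for exponential stability [9], [10], but the number of steps may grow with the network. This dependence disappears if uniform stability in the maximum norm is assumed [11]. On graphs of polynomial growth, off-diagonal decay relates the maximum norm to the Euclidean norm and leads to localised stability tests [12], [13]. That relation already fails on binary trees. Finally, well-conditioned banded Lyapunov equations have nearly banded solutions [14], but such a solution does not give a comparison system.

We show that locality can be kept on all planar graphs when the subsystems have bounded order, and we determine how the overlap must grow as the stability margin shrinks. The main tool is an inequality that may be useful elsewhere. If $A$ has a planar sparsity graph and $q$ is a polynomial of degree $r$, then replacing the entries of $q(A)$ by their absolute values increases its spectral norm by a factor that is at most polynomial in $r$. The factor does not depend on the dimension. This resembles Haagerup's inequality for convolutions on free groups [15], but it assumes no invariance.

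Section II collects definitions, and Section III states the problem and the main theorem. The inequality is proved in Section IV and used in Section V to construct expansions. Section VI contains the examples that give the lower bounds, and Section VII discusses what remains open.

***Notation:*** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\rho(\cdot)$ for the spectral radius. The relations $\le$ and $\gg$ are entrywise, while $\preceq$ and $\prec$ refer to the semidefinite order. The matrix $|T|$ consists of the absolute values of the entries of $T$. For a partitioned $T$, the matrix $\langle T\rangle$ has entries $\|T_{uv}\|$, and $T[S,S']$ is the submatrix with block rows in $S$ and block columns in $S'$. Logarithms are natural, $\jmath=\sqrt{-1}$, and $C$ is an absolute constant that may change between occurrences.

## II. Preliminaries

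Let $\Gamma$ be a finite undirected graph with $n$ nodes, where node $v$ carries a state $x_v\in\mathbb R^{k_v}$. Consider the system
$$\dot x=Ax,$$
with $A$ partitioned accordingly. We call $A$ a *network on $\Gamma$* if $A_{uv}=0$ whenever $u$ and $v$ are distinct and not adjacent. It has *order at most $k$* if $k_v\le k$ for all $v$.

**Definition 1.** Let $\kappa\ge2$. A matrix $A$ is *$\kappa$-stable* if it is Hurwitz, $\|A\|\le1$ and $\|(sI-A)^{-1}\|_{\mathbb H_\infty}\le\kappa$.

The bound $\|A\|\le1$ fixes the time scale. Every Hurwitz matrix is a positive multiple of a $\kappa$-stable matrix for some $\kappa$.

**Lemma 1.** Let $\Omega=\{s\in\mathbb C:|s|\le2,\ \operatorname{Re}s\le-1/(2\kappa)\}$. If $A$ is $\kappa$-stable and $q$ is entire, then $\|q(A)\|\le2\kappa\max_\Omega|q|$.

*Proof.* By Neumann series, the resolvent has norm at most $2\kappa$ for $\operatorname{Re}s\ge-1/(2\kappa)$, and at most $1$ for $|s|\ge2$. The boundary of $\Omega$ therefore encloses the spectrum. It consists of a segment of length at most $4$ and an arc of length at most $2\pi$. Cauchy's formula gives the factor $(8\kappa+2\pi)/(2\pi)\le2\kappa$. ∎

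A matrix $M$ with nonpositive off-diagonal entries is a *nonsingular M-matrix* if $Md\gg0$ for some $d\gg0$. The same then holds for $M^T$. For $E\ge0$, the matrix $aI-E$ has this property if and only if $\rho(E)<a$ [16].

**Proposition 1** ([1], [3, Theorem 1]). Let $M$ have nonpositive off-diagonal entries, and let $d,d^*\gg0$ satisfy $Md\gg0$ and $M^Td^*\gg0$. Then $\Pi M+M^T\Pi\succ0$ for $\Pi=\operatorname{diag}\{d_i^*/d_i\}$.

**Definition 2** ([4]). A partitioned matrix $\tilde A$ satisfies the *block $\mathcal H$ condition* if its diagonal blocks are Hurwitz and the comparison matrix
$$\mathcal M_{ii}=\|(sI-\tilde A_{ii})^{-1}\|_{\mathbb H_\infty}^{-1},\qquad \mathcal M_{ij}=-\|\tilde A_{ij}\|\quad(i\ne j)$$
is a nonsingular M-matrix.

The condition in [3] is the case where these $\mathbb H_\infty$ norms are attained at $s=0$. Any matrix satisfying Definition 2 has a block-diagonal positive definite solution to its Lyapunov inequality [4].

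We also need a measure of graph sparsity due to Kierstead and Yang [17].

**Definition 3.** Fix a linear order on the nodes. Let $\mathrm{WR}_\ell(u)$ be the set of nodes $m$ such that some walk of length at most $\ell$ from $u$ to $m$ has $m$ as its smallest node. The *weak colouring number* $\operatorname{wcol}_\ell(\Gamma)$ is the minimum of $\max_u|\mathrm{WR}_\ell(u)|$ over all orders.

**Proposition 2** ([18]). If $\Gamma$ is planar, then $\operatorname{wcol}_\ell(\Gamma)\le\binom{\ell+2}{2}(2\ell+1)$. If $\Gamma$ has no $K_t$ minor, where $t\ge4$, then $\operatorname{wcol}_\ell(\Gamma)\le\binom{\ell+t-2}{t-2}(t-3)(2\ell+1)$.

For a family $\mathcal G$ of graphs, let $\beta(\ell)$ be the supremum of the number of nodes in a ball of radius $\ell$. The family has *subexponential growth* if $\beta(\ell)=e^{o(\ell)}$.

## III. Motivation and Problem Formulation

### A. Overlapping Expansions

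The Hurwitz matrix
$$A=\begin{pmatrix}0&1\\-1&-2\end{pmatrix}$$
is not diagonally stable, since $a_{11}=0$. However, $(I+A)^2=0$. The variables $z_1=x$ and $z_2=(I+A)x$ therefore obey $\dot z_1=-z_1+z_2$ and $\dot z_2=-z_2$. This larger system satisfies the $\mathcal H$ condition.

**Definition 4.** An *$\mathcal H$-expansion of radius $R$* of a network $A$ consists of an injective matrix $W$ with block rows $W_1,\dots,W_N$, and a conformally partitioned matrix $\tilde A$, such that:

1. $WA=\tilde AW$;
2. each $W_ix$ depends only on the states in some ball of radius $R$ in $\Gamma$;
3. $\tilde A$ satisfies the block $\mathcal H$ condition.

If $\operatorname{diag}\{P_i\}\succ0$ solves the Lyapunov inequality for $\tilde A$, then
$$P=\sum_iW_i^TP_iW_i\succ0,\qquad A^TP+PA\prec0. \tag{1}$$
An expansion thus gives a Lyapunov function that is a sum of local terms.

Nonlinear small gain theorems usually produce a maximum rather than a sum [19], so we consider that form too. A *max-type Lyapunov function of radius $R$* is a function $V=\max\{V_1,\dots,V_N\}$ that vanishes exactly at the origin and does not increase along trajectories. Here each $V_i$ is continuous and nonnegative, and depends only on the states in some ball of radius $R$.

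### B. The Required Radius

Let $R^\star(\mathcal G,k,\kappa)$ be the least $R$ such that every $\kappa$-stable network of order at most $k$ on a graph in $\mathcal G$ has an $\mathcal H$-expansion of radius $R$. We put $R^\star=\infty$ if there is no such $R$, and write $k=\infty$ when the order is unrestricted. Our problem is to *decide when $R^\star$ is finite and to find its size*.

**Theorem 1.**

1. If $\mathcal G$ is the family of planar graphs and $k<\infty$, then $R^\star(\mathcal G,k,\kappa)\le C\kappa\log(k\kappa)$. The same holds for graphs with no $K_t$ minor, with a constant depending on $t$. More generally, $R^\star(\mathcal G,k,\kappa)$ is finite for all finite $k$ and $\kappa$ if $\sup_{\Gamma\in\mathcal G}\operatorname{wcol}_\ell(\Gamma)=e^{o(\ell)}$.
2. For planar graphs of degree at most four, $R^\star(\mathcal G,2,\kappa)\ge\kappa\log\kappa/100$ for all sufficiently large $\kappa$.
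3. For the family of all graphs of degree at most four, $R^\star(\mathcal G,1,30)=\infty$.
4. If $\mathcal G$ has bounded degree, then $R^\star(\mathcal G,\infty,\kappa)$ is finite for every $\kappa$ if and only if $\mathcal G$ has subexponential growth.

All four statements also hold with max-type Lyapunov functions in place of $\mathcal H$-expansions.

In particular, the required radius for planar networks is $\Theta(\kappa\log\kappa)$ for each fixed $k\ge2$.

To see the difficulty in part 1, let $G$ be the adjacency matrix of a complete binary tree and let $A=(G-2.9I)/6$. Since $\|G\|\le2\sqrt2$, these networks are $\kappa$-stable with one value of $\kappa$. Away from the root and the leaves, however, the rows of $A$ have sum $1/60$. Hence $\sup_t\|e^{tA}\|_{\infty\to\infty}$ is unbounded as the depth grows. A proof cannot rely on stability in the unweighted maximum norm. It has to find a scaling adapted to the network.

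## IV. Absolute Values of Matrix Polynomials

The scaling will come from the following inequality. It requires neither stability nor a bound on the degrees.

**Theorem 2.** Let $A$ be a network of order at most $k$ on $\Gamma$. Let $T=q(A)$, where $q$ is a polynomial of degree at most $r$ and $r\ge1$. Then
$$\max\{\|\langle T\rangle\|,\ \||T|\|\}\le h(r)\|T\|,\qquad h(r)=2\sqrt{kr}\,\operatorname{wcol}_{4r}(\Gamma)^2 .$$
For planar graphs, $h(r)\le C\sqrt k\,r^{13/2}$.

*Proof.* Fix an order attaining $w=\operatorname{wcol}_{4r}(\Gamma)$, and let $\Gamma_m$ be the subgraph induced by the nodes larger than $m$. Let $E$ have entries $E_{uv}=\|T_{uv}\|_F$. Both norms on the left are at most $\|E\|$. We split $E$ into pieces whose supports overlap little, and bound each piece by a rank argument.

*Step 1: the pieces.* We have $E_{uv}=0$ unless $\operatorname{dist}(u,v)\le r$. For a pair within this distance, let $m(u,v)$ be the largest node that occurs as the smallest node of a walk of length at most $3r$ from $u$ to $v$. Put
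$$U_m=\{u:m\in\mathrm{WR}_{3r}(u)\}.$$
If $m(u,v)=m$, then $u,v\in U_m$. By maximality, either $m\in\{u,v\}$, or
$$u,v\in U_m\setminus\{m\},\qquad \operatorname{dist}_{\Gamma_m}(u,v)>3r. \tag{2}$$

Let $E^{(m)}$ retain the entries of $E$ with $m(u,v)=m$. Each node belongs to at most $w$ of the sets $U_m$. For vectors $f$ and $g$, the Cauchy–Schwarz inequality gives
$$|f^TEg|\le\sum_m\|E^{(m)}\|_F\,\|f_{U_m}\|\,\|g_{U_m}\|\le w\max_m\|E^{(m)}\|_F\,\|f\|\,\|g\|. \tag{3}$$
We fix $m$ for the rest of the proof.

*Step 2: separated submatrices have small rank.* Let $S,S'\subseteq U_m\setminus\{m\}$ be at distance greater than $r$ in $\Gamma_m$. We claim that
$$\|T[S,S']\|_F^2\le(r-1)kw\|T\|^2. \tag{4}$$

A walk in $\Gamma$ of length at most $r$ from $u\in S$ to $S'$ must leave $\Gamma_m$. Let $y$ be its first node outside $\Gamma_m$, so that $y$ is not larger than $m$. Since $u\in U_m$, there is a walk of length at most $3r$ from $m$ to $u$ with no node smaller than $m$. Continuing it to $y$ shows that
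$$y\in X:=\mathrm{WR}_{4r}(m).$$
Thus every walk of length at most $r$ from $S$ to $S'$ meets $X$. The set $X$ has at most $w$ nodes and is disjoint from $S\cup S'$.

Let $Q$ be the coordinate projection onto the states in $X$, and put $A_0=(I-Q)A(I-Q)$. Expand $A^j$ as a sum over walks, allowing steps that stay at a node. Grouping the walks by their first visit to $X$ gives
$$A^j[S,S']=\sum_{i=1}^{j-1}\big(A_0^{\,i-1}AQA^{j-i}\big)[S,S'],\qquad 0\le j\le r .$$
Hence the columns of $T[S,S']$ lie in the span of the columns of $A_0^{\,i-1}AQ$, $1\le i\le r-1$, restricted to the rows in $S$. The rank of $T[S,S']$ is therefore at most $(r-1)kw$, which proves (4).

*Step 3: separated submatrices cover the pairs in (2).* We use cluster centres as in the neighbourhood covers of [20]. In this step, balls and distances are taken in $\Gamma_m$. Let $c(u)$ be the smallest node in the ball of radius $r$ about $u$, and put
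$$\mathcal C(v)=\{c(y):\operatorname{dist}_{\Gamma_m}(y,v)\le r\}.$$
Shortest paths from $v$ to $y$ and from $y$ to $c(y)$ stay in the ball about $y$. Hence $\mathcal C(v)\subseteq\mathrm{WR}_{2r}(v)$, and $|\mathcal C(v)|\le w$.

Let $Z$ contain each node independently with probability $1/(2w)$. Define
$$S=\{u\in U_m\setminus\{m\}:c(u)\in Z\},\qquad S'=\{v\in U_m\setminus\{m\}:\mathcal C(v)\cap Z=\emptyset\}.$$
If $u$ and $v$ are within distance $r$, then $c(u)\in\mathcal C(v)$. So $S$ and $S'$ are always at distance greater than $r$, and (4) applies.

Conversely, $c(u)\in\mathcal C(v)$ implies that $u$ and $v$ are within distance $3r$. For a pair satisfying (2), the events $u\in S$ and $v\in S'$ are therefore independent, and
$$\Pr(u\in S,\ v\in S')\ge\frac1{2w}\Big(1-\frac1{2w}\Big)^{w}\ge\frac1{4w}.$$
Taking expectations in (4) shows that the sum of $E_{uv}^2$ over these pairs is at most $4(r-1)kw^2\|T\|^2$.

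The remaining entries of $E^{(m)}$ come from one block row and one block column of $T$. Their squares sum to at most $2k\|T\|^2$. Thus $\|E^{(m)}\|_F^2\le4rkw^2\|T\|^2$, and (3) proves the inequality. The planar bound follows from Proposition 2. ∎

It matters that $T$ is a polynomial in $A$, and not merely a matrix supported on pairs within distance $r$. On a star, every matrix has this support for $r=2$, and a Hadamard matrix loses a factor $\sqrt n$.

## V. Construction of $\mathcal H$-Expansions

For any polynomial $p$, the trajectories of the network satisfy
$$p\big(\tfrac{d}{dt}\big)x_u=\sum_vp(A)_{uv}\,x_v .$$
This describes the network as an interconnection of identical filters $1/p(s)$, with gain matrix $\langle p(A)\rangle$. We need a stable filter of moderate gain for which $p(A)$ is very small.

### A. Block Expansions

We take the Butterworth polynomial [21]
$$p_r(s)=\prod_{j=1}^r\Big(1-\frac s{s_j}\Big),\qquad s_j=2\jmath\,e^{\jmath(2j-1)\pi/(2r)} .$$
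It has real coefficients and satisfies
$$p_r(s)p_r(-s)=1+(-s^2/4)^r. \tag{5}$$
The numbers $\sigma_j=-\operatorname{Re}s_j=2\sin\frac{(2j-1)\pi}{2r}$ satisfy $2/r\le\sigma_j\le2$ and $\sum_j\sigma_j=2/\sin\frac{\pi}{2r}\ge r$.

**Lemma 2.** If $A$ is $\kappa$-stable, then $\|p_r(A)\|\le3\kappa e^{-r/(32\kappa)}$.

*Proof.* Let $s\in\Omega$ and $\sigma=-\operatorname{Re}s$. The roots are closed under conjugation and $|s+\bar s_j|\le4$, so
$$\Big|\frac{p_r(s)}{p_r(-s)}\Big|^2=\prod_j\Big(1-\frac{4\sigma\sigma_j}{|s+\bar s_j|^2}\Big)\le e^{-\sigma r/4}\le e^{-r/(8\kappa)} .$$
By (5), $|p_r(s)p_r(-s)|\le2$. Hence $|p_r(s)|\le\sqrt2\,e^{-r/(32\kappa)}$, and Lemma 1 applies. ∎

**Lemma 3.** There is a real realisation $1/p_r(s)=c^T(sI-F)^{-1}b$ of order $r$ with
$$F+F^T\preceq-2r^{-2}I,\qquad \|b\|\,\|c\|\le4\sqrt r .$$

*Proof.* Put $a=r^{-2}$ and take a minimal realisation. The matrix $F+aI$ is Hurwitz. Choose coordinates in which the controllability Gramian of $(F+aI,b)$ is the identity, so that
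$$F+F^T+2aI+bb^T=0 .$$
This gives the first claim. Taking traces gives $\|b\|^2\le2\sum_j\sigma_j\le4r$.

In these coordinates, $\|c\|$ is the $\mathbb H_2$ norm of $1/p_r(s-a)$. Since $|\jmath\omega-s_j|\ge2/r$,
$$|p_r(\jmath\omega-a)|\ge\Big(1-\frac1{2r}\Big)^r|p_r(\jmath\omega)|\ge\tfrac12|p_r(\jmath\omega)| .$$
Therefore, by (5),
$$\|c\|^2\le\frac4{2\pi}\int_{-\infty}^\infty\frac{d\omega}{1+(\omega/2)^{2r}}=\frac4{r\sin(\pi/(2r))}\le4 .$$
∎

**Theorem 3.** Let $A$ be a network on $\Gamma$, let $r\ge1$, and put
$$M=r^{-2}I-4\sqrt r\,\langle p_r(A)\rangle .$$
Suppose that the following linear programme in $n$ variables is feasible:
$$d\gg0,\qquad Md\gg0. \tag{6}$$
Then:

1. $A$ has an $\mathcal H$-expansion of radius $r-1$ with one block of size $rk_v$ for each node $v$. Moreover, $\tilde A_{uv}=0$ when $\operatorname{dist}(u,v)>r$.
2. If $d^*\gg0$ and $M^Td^*\gg0$, then (1) holds with $P_v=(d_v^*/d_v)I$.
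3. The function $V(x)=\max_v\|W_vx\|/d_v$ is a max-type Lyapunov function of radius $r-1$.

The programme (6) is feasible whenever $A$ is $\kappa$-stable, $\|\langle p_r(A)\rangle\|\le h\|p_r(A)\|$ and
$$12\,\kappa\,r^{5/2}\,h\,e^{-r/(32\kappa)}<1. \tag{7}$$

*Proof.* 1) Take $F,b,c$ from Lemma 3. The entries $f_1,\dots,f_r$ of $f(s)=p_r(s)(sI-F)^{-1}b$ are polynomials of degree less than $r$. They satisfy
$$sf(s)=Ff(s)+b\,p_r(s),\qquad c^Tf(s)=1 .$$
Stack $f_1(A),\dots,f_r(A)$ to form $W$. The second identity gives $(c^T\otimes I)W=I$, so $W$ is injective. The first then gives $WA=\tilde AW$, where
$$\tilde A=F\otimes I+bc^T\otimes p_r(A).$$

Group the coordinates by nodes, so that $W_vx$ stacks the vectors $(f_j(A)x)_v$. The locality claims follow from the degrees of $f_j$ and $p_r$. By Lemma 3,
$$\tilde A_{vv}+\tilde A_{vv}^T\preceq-2M_{vv}I,\qquad \|\tilde A_{uv}\|\le-M_{uv}\quad(u\ne v). \tag{8}$$
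Condition (6) implies $M_{vv}>0$. Hence $\tilde A_{vv}$ is Hurwitz and its resolvent has $\mathbb H_\infty$ norm at most $1/M_{vv}$. The comparison matrix of $\tilde A$ thus satisfies $\mathcal M\ge M$, and so $\mathcal Md\gg0$.

2) For a vector $z$, put $y_v=\|z_v\|$. By (8),
$$z_v^T(\tilde Az)_v\le-y_v(My)_v . \tag{9}$$
Multiply by $d_v^*/d_v$ and sum over $v$. By Proposition 1 the result is negative for $z\ne0$. Substituting $z=Wx$ gives (1).

3) Let $z=Wx$ with $x\ne0$, and let $v$ attain the maximum in $V(x)$. Then $y\le V(x)d$, with equality at $v$. By (9),
$$\dot y_v\le-(My)_v\le-V(x)(Md)_v<0 .$$
This holds for every maximising index, so $V$ decreases along nonzero trajectories.

Finally, (7) and Lemma 2 give $4\sqrt r\,\rho(\langle p_r(A)\rangle)<r^{-2}$, which makes (6) feasible. ∎

*Proof of part 1 of Theorem 1 and of sufficiency in part 4.* By Theorem 2, we may take $h=h(r)$ in (7). For planar graphs, the left side of (7) is then at most
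$$C\sqrt k\,\kappa\,r^9e^{-r/(32\kappa)} .$$
This is below one when $r=\lceil C'\kappa\log(k\kappa)\rceil$ for a sufficiently large absolute constant $C'$. For graphs with no $K_t$ minor, only the constant and the power of $r$ change. If the weak colouring numbers are subexponential, then so is $h(r)$, and one sufficiently large $r$ serves the whole family.

For unrestricted order, every row and column of $\langle p_r(A)\rangle$ has at most $\beta(r)$ nonzero entries, each at most $\|p_r(A)\|$. We may therefore take $h=\beta(r)$. Under subexponential growth, (7) again holds for large $r$. ∎

The filter depends only on $r$, and $W_v$ uses only the entries of $A$ near $v$. The margin $\kappa$ need not be known: feasibility of (6) for any $r$ proves stability. The only global computation is that of the scalar weights $d$ and $d^*$.

### B. Scalar Blocks and Positive Systems

At the price of a larger radius, all the blocks can be made scalar. The diagonal construction of [3, Theorem 1] then applies without change.

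**Theorem 4.** Let $A$ be a $\kappa$-stable planar network of order at most $k$. There is an $r\le C\kappa^2\log(k\kappa)$ such that $A$ has an $\mathcal H$-expansion of radius $r-1$ with scalar blocks and $rk_v$ states at node $v$. With twice as many states, the expanded matrix can be chosen Metzler.

*Proof.* Put $\eta=1/(8\kappa)$ and $\Phi=I+\eta A$. For $s\in\Omega$,
$$|1+\eta s|^2\le1-\eta/\kappa+4\eta^2=1-\frac1{16\kappa^2}.$$
Lemma 1 and Theorem 2 give $\rho(|\Phi^r|)\le2\kappa h(r)e^{-r/(32\kappa^2)}$. This is below one for some $r\ge2$ of the stated size. Set
$$W=\begin{pmatrix}I\\\Phi\\\vdots\\\Phi^{r-1}\end{pmatrix},\qquad K=\begin{pmatrix}0&I&&\\&\ddots&\ddots&\\&&0&I\\\Phi^r&&&0\end{pmatrix},\qquad \tilde A=\frac{K-I}{\eta}.$$
Then $KW=W\Phi$, so $\tilde AW=WA$. Also $\rho(|K|)^r=\rho(|\Phi^r|)<1$. The comparison matrix $(I-|K|)/\eta$ is therefore a nonsingular M-matrix.

For the last claim, split $K=K_+-K_-$ into its positive and negative parts. Replace $W$ and $K$ by
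$$\begin{pmatrix}W\\-W\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}K_+&K_-\\K_-&K_+\end{pmatrix}.$$
The relation $KW=W\Phi$ is preserved. The new $K$ is nonnegative and is similar to $\operatorname{diag}\{|K|,K\}$, so its spectral radius is below one. ∎

Such a network is thus the restriction of a stable positive system to an invariant subspace, with local coordinates and a number of states linear in $n$. It also shares with positive systems a dimension-free relation between energy gains and peak gains.

**Corollary 1.** Let $A$ be as in Theorem 4. There is a vector $d\gg0$ such that the solution of $\dot x=Ax+u$, $x(0)=0$, satisfies $|x(t)|\le C\sqrt k\,\kappa^{17/2}d$ for all $t$ whenever $|u(t)|\le d$ for all $t$.

*Proof.* For $t>0$, let $q$ be the Taylor polynomial of $e^{ts}$ of degree $r=\lceil e^2t\rceil$. For $j>r$ we have $t^j/j!\le e^{-j}$. With Lemma 1, this gives $\|q(A)\|\le3\kappa e^{-t/(2\kappa)}$. Applying Theorem 2 to $q$ and to each remaining term of the series yields
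$$\||e^{tA}|\|\le h(r)\|q(A)\|+\sum_{j>r}h(j)e^{-j}\le C\sqrt k\,\kappa(1+t)^{13/2}e^{-t/(2\kappa)} .$$
Hence $Y=\int_0^\infty|e^{tA}|\,dt$ has spectral radius below $\gamma=C\sqrt k\,\kappa^{17/2}$. Choose $d\gg0$ with $Yd\le\gamma d$. Then $|x(t)|\le Yd\le\gamma d$. ∎

## VI. Examples Requiring Large Overlaps

All the lower bounds come from one construction. It focuses many well-separated pulses into a single larger pulse, and it can do so in both directions.

### A. A Focusing Network

We use the perfect transfer chain of [22]. Let $J$ be the skew-symmetric tridiagonal matrix, indexed by $0,\dots,L$, with
$$J_{j+1,j}=\sqrt{(j+1)(L-j)}\,/L .$$
The matrix $LJ$ represents the rotation generator $\zeta\partial_\xi-\xi\partial_\zeta$ in the basis $\binom Lj^{1/2}\xi^{L-j}\zeta^j$ of homogeneous polynomials. Its eigenvalues are $\jmath(L-2j)$ for $0\le j\le L$, so $\|J\|=1$. The quarter turn $e^{\pi LJ/2}$ exchanges the first and last basis vectors, up to sign.

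Let $D$ be a power of two, and let $H$ be an orthogonal $D\times D$ matrix with entries $\pm D^{-1/2}$. Write $H=O_L\cdots O_1$ with orthogonal factors, of which the first $\ell$ and the last $\ell$ are identities. Put $U_0=I$, $U_j=O_j\cdots O_1$ and $U=\operatorname{diag}\{U_0,\dots,U_L\}$. Define
$$A=\tfrac12U(J\otimes I_D)U^T-\kappa^{-1}I,\qquad \lambda=\sqrt D\,e^{-\pi L/\kappa}. \tag{10}$$
The first term of $A$ is skew-symmetric with norm $1/2$, so $A$ is $\kappa$-stable.

Index the coordinates by $(j,i)$, with *layer* $0\le j\le L$ and $1\le i\le D$. Only consecutive layers are coupled, and the block from layer $j-1$ to layer $j$ is a multiple of $O_j$. We call $(0,i)$ a *left terminal*, with *leg* $\{(j,i):j\le\ell\}$. Similarly, $(L,i)$ is a *right terminal*, with leg $\{(j,i):j\ge L-\ell\}$.

Let $e_a$ be a unit coordinate vector in $\mathbb R^D$. Start the system with $\sqrt D\,H^Te_a$ in layer $0$ and zero elsewhere. The state in layer $j$ is then always a multiple of $U_jH^Te_a$. The resulting trajectory $x^a$ on $[0,\pi L]$ has three properties:

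- it starts with the values $\pm1$ at the left terminals and zero elsewhere;
- it ends with the value $\lambda$ at the right terminal $a$ and zero elsewhere;
- it vanishes at all times on the other right legs.

Starting with $\pm\sqrt D\,He_b$ in layer $L$ gives a trajectory $y^b$ with the same properties, with left and right exchanged.

We will distribute the coordinates over the nodes of a graph so that $A$ is a network on it. A node that receives no coordinate gets a decoupled state with dynamics $\dot x=-x$. These states are zero on the trajectories above, and we ignore them.

**Lemma 4.** Suppose that $\lambda>1$, and that every ball of radius $R$ containing a terminal contains no coordinate outside the leg of that terminal. Then the network has neither an $\mathcal H$-expansion nor a max-type Lyapunov function of radius $R$.

*Proof.* Suppose first that $V$ is a max-type Lyapunov function of radius $R$. Let $\psi(t)$ be the maximum of $V$ over the states that equal $\pm t$ at one terminal and vanish elsewhere. Each $V_i$ depends on at most one terminal, so $V(\pm tx^a(0))$ and $V(\pm ty^b(0))$ are at most $\psi(t)$. Following these trajectories gives $\psi(\lambda t)\le\psi(t)$. Hence $0<\psi(1)\le\psi(\lambda^{-j})\to0$ as $j\to\infty$, a contradiction.

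Now suppose that $(W,\tilde A)$ is an $\mathcal H$-expansion of radius $R$. Put $\gamma_{ii}=0$ and
$$\gamma_{ij}=\|(sI-\tilde A_{ii})^{-1}\|_{\mathbb H_\infty}\|\tilde A_{ij}\|\qquad(i\ne j).$$
There is a $d\gg0$ with $\sum_j\gamma_{ij}d_j<d_i$ for all $i$. The matrix $B$ with entries $B_{ij}=d_i\gamma_{ij}/d_j$ is similar to $(\gamma_{ij})$, so $\rho(B)<1$.

Let $x(\cdot)$ be a concatenation of trajectory segments for which $W_ix$ is continuous and starts at zero. The $i$-th block equation gives $\|W_ix\|_{L_2}\le\sum_j\gamma_{ij}\|W_jx\|_{L_2}$. This does not require the other signals $W_jx$ to be continuous. By the Cauchy–Schwarz inequality,
$$\|W_ix\|_{L_2}^2\le\sum_jB_{ij}\|W_jx\|_{L_2}^2 . \tag{11}$$

Define
$$f_i=\max_a\|W_ix^a\|_{L_2}^2,\qquad g_i=\max_b\|W_iy^b\|_{L_2}^2 .$$
If the ball of block $i$ contains no left terminal, then (11) gives $f_i\le(Bf)_i$. If it contains no right terminal, then $g_i\le(Bg)_i$. For a ball with no terminal, we obtain
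$$f_i+g_i\le\big(B(f+g)\big)_i . \tag{12}$$

Suppose instead that the ball contains the left terminal $b$. It then contains only coordinates of that leg. Thus $g_i\le(Bg)_i$. Also $W_iy^{b'}=0$ for $b'\ne b$, so $g_i=\|W_iy^b\|_{L_2}^2$.

Choose $a$ attaining $f_i$. Follow $\pm\lambda^{-1}y^b$ by $x^a$, with the sign chosen so that the values at terminal $b$ agree at the junction. The two states then agree on the whole leg. Hence $W_ix$ is continuous and starts at zero, and (11) gives
$$f_i+\lambda^{-2}g_i\le\big(B(f+\lambda^{-2}g)\big)_i .$$
Adding $(1-\lambda^{-2})$ times $g_i\le(Bg)_i$ gives (12) again. A ball containing a right terminal is treated symmetrically.

Thus (12) holds for every $i$. The vector $f+g$ is nonnegative, and it is nonzero because $W$ is injective. This contradicts $\rho(B)<1$. ∎

The lemma places no restriction on the number, size or conditioning of the blocks, or on the sparsity of $\tilde A$.

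### B. Completion of the Proof of Theorem 1

*Part 2.* Let $D$ be the largest power of two not exceeding $\sqrt\kappa$. Givens elimination factors $H$ into one diagonal sign matrix and at most $D(D-1)/2$ rotations of adjacent coordinates. Use these as the middle factors, and take $\ell=\lfloor\kappa\log\kappa/40\rfloor$. Then $L\le2\ell+\kappa$.

Whenever $O_j$ rotates coordinates $i$ and $i+1$, place $(j,i)$ and $(j,i+1)$ in one node. Give every other coordinate its own node. The graph consists of $D$ parallel paths with some vertically adjacent nodes identified. It is a minor of a grid, so it is planar. Its degree is at most four, and the network has order at most two. Moreover,
$$\lambda\ge2^{-1/2}e^{-\pi}\kappa^{1/4-\pi/20}>1$$
for large $\kappa$. Each leg is a pendant path of length $\ell$, so Lemma 4 applies whenever $2R<\ell$. Hence $R^\star\ge\ell/2\ge\kappa\log\kappa/100$ for large $\kappa$.

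*Part 3.* Let $D=2^m$, and let $H$ be the $m$-th Kronecker power of $2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. It is a product of $m$ orthogonal matrices with two nonzero entries in each row and column. Take $\ell=m$ and $L=3m$, and give each coordinate its own node. The degree is at most four. For $\kappa=30$,
$$\lambda=\big(\sqrt2\,e^{-\pi/10}\big)^m>1 .$$
Lemma 4 excludes every radius below $m/2$, and $m$ is arbitrary.

*Necessity in part 4.* Suppose that $\mathcal G$ does not have subexponential growth. Then there is a $\delta>0$ such that $\beta(r)\ge e^{\delta r}$ for infinitely many $r$. Put $\kappa=2+8\pi/\delta$ and fix any $R$.

For each such $r$, some graph in $\mathcal G$ has a node $o$ and a sphere of radius $\ell\le r$ about $o$ with at least $e^{\delta r}/(r+1)$ nodes. A greedy choice gives at least
$$\nu=\frac{e^{\delta r}}{(r+1)\beta(4R)}$$
nodes of this sphere at pairwise distances greater than $4R$. For large $r$, choose a power of two $D$ with $\nu/4<D\le\nu/2$. Place the $2D$ terminals at distinct selected nodes, and lay each leg along a shortest path to $o$. Take $L=2\ell+1$, with the single middle factor $H$ acting inside the node $o$.

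Suppose that a node $y$ on the leg of a terminal $b'$ lies within distance $2R$ of another terminal $b$. Then $\operatorname{dist}(o,y)\ge\ell-2R$, so $\operatorname{dist}(y,b')\le2R$. This gives $\operatorname{dist}(b,b')\le4R$, which is impossible. The separation hypothesis of Lemma 4 therefore holds. Finally,
$$\lambda\ge\tfrac12\sqrt\nu\,e^{-\pi(2r+1)/\kappa}\to\infty$$
along the chosen values of $r$. Thus no finite $R$ suffices for this $\kappa$. ∎

## VII. Discussion and Conclusion

On planar networks of bounded order, the block $\mathcal H$ condition becomes necessary for stability once the blocks may overlap by an amount set by the stability margin. The resulting Lyapunov function is a sum of local terms, and only one scalar weight per node has to be found globally. On an arbitrary graph, taking $h=n$ in (7) gives radius $O(\kappa\log(\kappa n))$, which may cover the whole network. The examples for part 3 have $n=(3m+1)2^m$ nodes, so this logarithmic dependence on $n$ cannot be removed in general.

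The results have three limitations. The block-diagonal solution belongs to the expansion, and the original matrix need not have one. The lower bounds concern comparison tests and max-type functions, not all structured Lyapunov functions, since the networks (10) satisfy $A+A^T\prec0$. The constants have not been optimised, and with unbounded degrees a ball of fixed radius may still contain many nodes.

Two questions remain open. We have not determined the optimal radius for planar networks with scalar subsystems. For subsystems of bounded order, we also have no exact description of the graph families with finite $R^\star$ comparable to part 4 of Theorem 1.
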